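# The exact worst-case exponent of the ball-relaxed inertial self-adaptive algorithm for the split feasibility problem with multiple output sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gebregiorgis, Kumam and Sitthithakerngkiet proposed an inertial viscosity algorithm for the split feasibility problem with multiple output sets. It replaces strongly convex output sets by enclosing balls and moves along a Fermat–Torricelli direction. We determine how fast the residual of its $N$th iterate can be guaranteed to decrease, independently of the dimension. Suppose that the balls underestimate distances by a factor of at most $\Lambda>1$, that the fixed-point and domain constraints are inactive, and that the viscosity parameter is $1/(n+1)$. If the step factors converge to $\kappa\in(0,2)$, the worst-case exponent is exactly $(2-\kappa)/(4\Lambda)$. No sequence of step factors bounded away from zero gives an exponent above $1/(2\Lambda)$. Two output sets already exclude every positive exponent independent of $\Lambda$, whereas one output set with nonempty interior admits every exponent below $(2-\kappa)/4$. The examples depend on $N$, but their number of sets, strong convexity moduli and bounds on the data do not. We also prove versions for nonincreasing viscosity parameters.

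**Keywords:** Split feasibility problem with multiple output sets; Generalized Fermat–Torricelli problem; Ball relaxation; Viscosity; Last iterate; Lower bound

## 1 Introduction

Let $H,H_1,\dots,H_m$ be real Hilbert spaces, let $T_j:H\to H_j$ be bounded linear operators, and let $C\subset H$ and $Q_j\subset H_j$ be nonempty closed convex sets. The split feasibility problem with multiple output sets (SFPMOS) asks for a point

$$x\in C\quad\text{with}\quad T_jx\in Q_j,\qquad j=1,\dots,m. \tag{1}$$

The operators may repeat, so several sets may share an output space. The case $m=1$ is due to Censor and Elfving [6], and the general case was studied by Reich et al. [10].

Reich and Tuyen [11, 12] approached (1) through the Fermat–Torricelli residual

$$F(x)=\sum_{j=1}^m\beta_j\,d(T_jx,Q_j),\qquad \beta_j>0,$$

in place of a sum of squares. In 2024, Gebregiorgis et al. [7] combined this approach with Berinde's algorithm [4] for a demicontractive mapping $S$, and with ball relaxation, for which see Yu et al. [13]. Their iteration is

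$$
\begin{aligned}
y_n&=t_n+\theta_n(t_n-t_{n-1}),\\
w_n&=(1-\delta_n)\Big(y_n-\frac{\rho_nf_n}{\max\{\tau,\|g_n\|\}^2}\,g_n\Big)+\delta_n\big((1-\lambda)y_n+\lambda Sy_n\big),\\
t_{n+1}&=\sigma_n\nu(t_n)+\alpha_ny_n+\gamma_nP_{C^n}w_n .
\end{aligned}\tag{2}
$$

Here $\nu$ is a contraction, $\sigma_n+\alpha_n+\gamma_n=1$, and $C^n\supset C$ and $Q_j^n\supset Q_j$ are balls. The number $f_n$ and the vector $g_n$ are the value and a subgradient at $y_n$ of the residual formed with the $Q_j^n$. Relaxation is presented in [7] as a means of acceleration. The main theorem there concerns strong convergence and gives no rate.

The closest quantitative result we know is due to Zamani and Glineur [15]. They showed that the last iterate of Polyak's method [9], applied to one fixed Lipschitz convex function, has worst-case error of order $N^{-1/4}$. Attia et al. [1] obtained upper bounds with a step-dependent exponent for stochastic gradient descent. Constant steps are treated in [14] and, in fixed dimension, in [3]. These results do not cover (2), where the function being decreased is rebuilt from the current iterate.

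Suppose that the balls underestimate distances by a factor of at most $\Lambda$. The number $1/\Lambda$ resembles the weakness parameter of remote projections [5]. For the best iterate, $\Lambda$ only affects the constant in the usual estimate. We show that for the last iterate it divides the exponent. Put $\kappa_n=\gamma_n(1-\delta_n)\rho_n$ and assume $\inf\kappa_n>0$. For $\sigma_n=1/(n+1)$, our results on dimension-free bounds $F(t_N)=O(N^{-p})$ are the following.

- If $\Lambda>1$ and $\kappa_n\to\kappa\in(0,2)$, such a bound holds for every $p<(2-\kappa)/(4\Lambda)$. It fails for every larger $p$, on problems whose number of output sets does not depend on $N$.
- For $\Lambda>1$, no choice of the sequence $\{\kappa_n\}$ gives $p>1/(2\Lambda)$.
- With two output sets and $\Lambda\ge4$, the bound fails for $p=1/\ln(2\Lambda)$.
- With one output set having nonempty interior and $\kappa_n\to\kappa\in(0,2)$, it holds for every $p<(2-\kappa)/4$, whatever $\Lambda$ is.

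The upper bounds assume that $S=I$ and that the projection onto $C^n$ is inactive. The examples are of this special kind and satisfy the hypotheses of [7], so they limit every quantitative improvement of its theorem. They allow for the inertial and viscosity terms and need no unfavorable choice of subgradients.

Section 2 collects elementary facts. Section 3 proves the upper bounds and the matching lower bounds. Section 4 gives the example with two sets, and Section 5 concludes.

## 2 Preliminaries

We write $s^+=\max\{s,0\}$. Let $q$ be a continuous $\omega$-strongly convex function on a Hilbert space, that is, $q-\frac\omega2\|\cdot\|^2$ is convex, and let $Q=\{q\le0\}\neq\emptyset$.

**Definition 1** For $\eta\in\partial q(y)$, the *relaxed ball* of $Q$ at $y$ is

$$Q(y,\eta)=\Big\{y':\ q(y)+\langle\eta,y'-y\rangle+\frac\omega2\|y'-y\|^2\le0\Big\}.$$

It contains $Q$, and it has center $y-\eta/\omega$ and radius $\omega^{-1}(\|\eta\|^2-2\omega q(y))^{1/2}$.

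**Lemma 1** *Let $B=Q(y,\eta)$ have radius $\varrho$.*

(i) *For all $y'$ we have $q^+(y')\ge\omega\big(\varrho\,d(y',B)+\frac12d(y',B)^2\big)$, with equality at $y'=y$.*

(ii) *Suppose that all relaxed balls of $Q$ have radius at least $\varrho_0>0$, as happens when $Q$ contains a ball of that radius. Then*

$$q^+(y)\ge\omega\Big(\varrho_0\,d(y,Q)+\tfrac12d(y,Q)^2\Big),\qquad d(y,Q)\le\frac{\varrho}{\varrho_0}\,d(y,B).$$

*Proof* The quadratic in Definition 1 equals $\frac\omega2(\|y'-y+\eta/\omega\|^2-\varrho^2)$. It lies below $q$ and agrees with $q$ at $y$. This gives (i).

For (ii), let $y\notin Q$ and $\bar y=P_Qy$. Then $q(\bar y)=0$, so every subgradient at $\bar y$ has norm at least $\omega\varrho_0$. In particular $\inf q<0$, and therefore the normal vector $y-\bar y$ is a positive multiple of such a subgradient (see [2]). Strong convexity gives the first inequality. Comparing it with the equality in (i), and using $\varrho\ge\varrho_0$, gives the second. □

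The natural time scale of a viscosity iteration is

$$M_1=0,\qquad M_{n+1}=(1-\sigma_n)M_n+1 .$$

For $\sigma_n=1/(n+1)$ we have $M_n=(n^2+n-2)/(2n)\sim n/2$.

**Lemma 2** *If $\{\sigma_n\}\subset(0,1)$ is nonincreasing and tends to $0$, then $\sigma_nM_n<1$, $0<M_{n+1}-M_n\le1$ and $M_n\to\infty$. In particular $M_n<n$.*

*Proof* By induction, $\sigma_{n+1}M_{n+1}\le(1-\sigma_n)\sigma_nM_n+\sigma_n<1$. Also $M_{n+1}-M_n=1-\sigma_nM_n$. If $\{M_n\}$ were bounded, these increments would tend to $1$, which is impossible. □

We call an even sequence $K:\mathbb Z\to\mathbb R$ *positive semidefinite* if $K(i-k)=\langle V_i,V_k\rangle$ for some vectors $V_i$ in a real Hilbert space. By Bochner's theorem, equally spaced samples of an even continuous integrable function with nonnegative Fourier transform have this property.

## 3 Main results

We use the following assumptions.

**(A1)** $Q_j=\{q_j\le0\}$, where $q_j$ is continuous and $\omega_j$-strongly convex, and $\partial q_j$ is bounded on bounded sets. There is a point $z$ with $F(z)=0$, and $\nu$ is a $\mu$-contraction. We put $L=\sum_j\beta_j\|T_j\|$.

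**(A2)** The *control parameters* are $\tau>0$, $\theta\in[0,1)$ and sequences $\{\sigma_n\},\{\epsilon_n\},\{\kappa_n\}$. The sequence $\{\sigma_n\}\subset(0,1)$ is nonincreasing with limit $0$. Moreover $\epsilon_n>0$, $\epsilon_n/\sigma_n\to0$, $\inf\kappa_n>0$ and $\kappa_n<2(1-\sigma_n)$.

**(A3)** For some $\Lambda\ge1$, we have $d(T_jy_n,Q_j)\le\Lambda\,d(T_jy_n,Q_j^n)$ for all $j$ and $n$.

Compared with the parameter conditions of [7], (A2) adds only that $\{\sigma_n\}$ is monotone and that $\inf\rho_n>0$.

---

**Algorithm 1**

**Step 0.** Choose $t_0,t_1\in H$ and set $n=1$.

**Step 1.** Put $y_n=t_n+\theta_n(t_n-t_{n-1})$, where $\theta_n=\min\{\theta,\epsilon_n/\|t_n-t_{n-1}\|\}$ and $\epsilon_n/0=\infty$.

**Step 2.** Choose $\eta_j^n\in\partial q_j(T_jy_n)$ and put $Q_j^n=Q_j(T_jy_n,\eta_j^n)$. Compute

$$f_n=\sum_j\beta_j\,d(T_jy_n,Q_j^n),\qquad g_n=\sum_{j:\ T_jy_n\notin Q_j^n}\beta_j\,T_j^*\frac{T_jy_n-P_{Q_j^n}T_jy_n}{d(T_jy_n,Q_j^n)}.$$

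**Step 3.** With $h_n=\kappa_n/\max\{\tau,\|g_n\|\}^2$, put

$$t_{n+1}=\sigma_n\nu(t_n)+(1-\sigma_n)y_n-h_nf_ng_n .$$

Increase $n$ by one and go to Step 1.

---

The balls are built at $T_jy_n$, as in the proofs and the experiment of [7]. We write

$$\ell_n(x)=f_n+\langle g_n,x-y_n\rangle. \tag{3}$$

**Proposition 1** *Assume (A1) and (A2). Then $\ell_n\le F$. For $n\ge1$, the points $t_n$, $y_n$ and $\nu(t_n)$ lie within a distance $R$ of $z$, where $R$ depends only on $\|t_1-z\|$, $\|\nu(z)-z\|$, $\mu$ and the control parameters.*

*Proof* The vector $g_n$ is a subgradient at $y_n$ of $\sum_j\beta_jd(T_j\,\cdot\,,Q_j^n)\le F$. Thus $\ell_n\le F$, and in particular $\langle g_n,y_n-z\rangle\ge f_n$. For $h>0$ it follows that

$$\|y_n-hf_ng_n-z\|^2\le\|y_n-z\|^2-(2-h\|g_n\|^2)hf_n^2. \tag{4}$$

Taking $h=h_n/(1-\sigma_n)$ gives

$$\|t_{n+1}-z\|\le\big(1-(1-\mu)\sigma_n\big)\|t_n-z\|+\sigma_n\big(\|\nu(z)-z\|+\epsilon_n/\sigma_n\big),$$

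and the bound follows by induction. □

Consequently, Algorithm 1 is exactly (2) when $S=I$ and $C$ is a sufficiently large ball about $z$, because (4) then gives $w_n\in C\subset C^n$. By Lemma 1(ii), assumption (A3) holds for some $\Lambda$ whenever all output sets have interior points.

The next lemma adapts the moving reference point of Zamani and Glineur [14] to minorants that do not touch the function. For a convex function $\Phi:H\to[0,\infty)$ and $A>0$, define the $1$-Lipschitz function

$$\mathcal E_A(y)=\inf_{x\in H}\big(\|y-x\|^2+A\,\Phi(x)^2\big)^{1/2}.$$

**Lemma 3** *Suppose that $f+\langle g,\cdot-y\rangle\le\Phi$ and $\Phi(y)\le\Lambda f$, where $\Lambda\ge1$. Let $h>0$ satisfy $h\|g\|^2\le\kappa<2$. Put $p=\frac{2-\kappa}{4\Lambda}$ and $b=\frac{4h}{2-\kappa}$. Then, for $A>b$,*

$$\mathcal E_{A-b}(y-hfg)\le\Big(1-\frac{pb}{A}\Big)\mathcal E_A(y).$$

*Proof* Let $s=pb/A=h/(\Lambda A)\in(0,1)$. Given $x$, put

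$$x'=(1-s)x+sy,\qquad r=(1-s)\Phi(x)+hf/A .$$

Convexity gives $\Phi(x')\le r$, and hence $\langle g,y-x'\rangle\ge f-r$. Therefore

$$\|y-hfg-x'\|^2\le(1-s)^2\|y-x\|^2-(2-\kappa)hf^2+2hfr .$$

Moreover $A(1-s)^2\Phi(x)^2=A(r-hf/A)^2\ge Ar^2-2hfr$. Combining the two estimates,

$$
\begin{aligned}
&\|y-hfg-x'\|^2+(A-b)r^2-(1-s)^2\big(\|y-x\|^2+A\Phi(x)^2\big)\\
&\qquad\le-(2-\kappa)hf^2+4hfr-br^2=-\frac h{2-\kappa}\big((2-\kappa)f-2r\big)^2\le0 .
\end{aligned}
$$

Take the infimum over $x$. □

**Theorem 4** *Assume (A1), (A2), and $\kappa_n\le\kappa<2$ for all large $n$.*

(a) *If (A3) holds, then $F(t_N)\le c\,M_N^{-(2-\kappa)/(4\Lambda)}$ for $N\ge2$. The constant $c$ depends only on $\kappa,\Lambda,L,R$ and the control parameters.*

(b) *Suppose that $m=1$, that $Q_1$ contains a ball of radius $\varrho_0>0$, and that $\|\eta_1^n\|\le\omega_1\varrho_1$ for all $n$, where $\varrho_1\ge\varrho_0$. Then $F(t_N)\le c\,M_N^{-p}$ for $N\ge2$ and every $0<p<(2-\kappa)/4$. The constant $c$ depends only on $p,\kappa,\varrho_0,\varrho_1,\beta_1,L,R$ and the control parameters.*

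*Proof* Since $F(t_N)\le LR$, it suffices to treat large $N$. We first prove a common estimate. Let $\Phi\ge0$ be convex with $\Phi(z)=0$. Suppose that, for all large $n$, there are numbers $\varrho(n)$ in a fixed compact subset of $(0,\infty)$ such that

$$\varrho(n)\ell_n\le\Phi,\qquad\Phi(y_n)\le\Lambda'\varrho(n)f_n, \tag{5}$$

where $\Lambda'\ge1$. We claim that $\mathcal E_1(t_N)=O(M_N^{-p})$ for $p=(2-\kappa)/(4\Lambda')$.

Put $J=\lfloor M_N/2\rfloor$. For $N-J\le n<N$, Lemma 2 gives $n\ge N/2$ and $M_n\ge J$, so $\sigma_n<1/J$. Apply Lemma 3 to the minorant $\varrho(n)\ell_n$ with step $h_n/\varrho(n)^2$. Since $\|g_n\|\le L$, the corresponding numbers $b_n$ lie between two positive constants. Let $\bar b$ be the upper one, and define

$$A_N=1,\qquad A_n=A_{n+1}+b_n,\qquad B_n=(A_n+\bar b)^{-p}.$$

Then $1-pb_n/A_n\le(1+b_n/A_n)^{-p}\le B_n/B_{n+1}$. Also $\|y_n-t_n\|\le\epsilon_n$ and $\|t_{n+1}-(y_n-h_nf_ng_n)\|\le2R\sigma_n$. Hence

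$$B_{n+1}\mathcal E_{A_{n+1}}(t_{n+1})\le B_n\mathcal E_{A_n}(t_n)+O(B_{n+1}/J).$$

We have $B_n=O((N-n+1)^{-p})$ and $\mathcal E_A(t_{N-J})\le R$ for every $A$. Summation gives

$$\mathcal E_1(t_N)=O\Big(J^{-p}+J^{-1}\sum_{k=1}^Jk^{-p}\Big)=O(M_N^{-p}),$$

as claimed.

For (a), take $\Phi=F$, $\varrho(n)=1$ and $\Lambda'=\Lambda$. Since $F$ is $L$-Lipschitz, $F\le(1+L)\mathcal E_1$.

For (b), take $\Phi=(\beta_1/\omega_1)\,q_1^+\circ T_1$. Let $\varrho(n)\in[\varrho_0,\varrho_1]$ be the radius of $Q_1^n$ if $f_n>0$, and let $\varrho(n)=\varrho_0$ otherwise. Lemma 1(i) gives

$$\varrho(n)\ell_n\le\Phi,\qquad\Phi(y_n)=\varrho(n)f_n\Big(1+\frac{f_n}{2\beta_1\varrho(n)}\Big).$$

By Lemma 1(ii), part (a) applies with $\Lambda=\varrho_1/\varrho_0$. Thus $f_n\le F(t_n)+L\epsilon_n\to0$, at a rate depending only on the listed quantities. So (5) holds for every $\Lambda'>1$. Finally, Lemma 1(ii) gives $F\le\Phi/\varrho_0$, whence $F\le(\varrho_0^{-1}+L)\mathcal E_1$. □

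**Remark 1** The proof of (a) also covers exact projections, with $\Lambda=1$. Summing (4) with $h=h_n$ over the same window gives $\sum f_n^2=O(1)$, so the best iterate satisfies $\min_{n\le N}F(y_n)=O(\Lambda M_N^{-1/2})$.

We turn to the lower bounds. From now on, fix $\Lambda>1$ and control parameters satisfying (A2). The other parameters of (2) no longer appear, and we reuse their letters.

**Definition 2** An *$(m,p)$-family* consists of one problem satisfying (A1) for each sufficiently large $N$, with the following properties.

1. The spaces have dimension $O(\log N)$. There are $m$ output sets, with a common operator $T$, a common weight $\beta$ and $\omega_j=1$. The origin is a solution, and $\nu$ is the constant mapping with value $t_0=t_1$.
2. All relaxed balls, at all base points, have radii in $[\varrho_0,\Lambda\varrho_0]$. The numbers $\varrho_0>0$ and $\beta$, and upper bounds for $\|T\|$ and $\|t_1\|$, do not depend on $N$.
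3. Every $q_j$ is differentiable at $Ty_1,\dots,Ty_N$, and $F(t_N)\ge c\,M_N^{-p}$ with $c>0$ independent of $N$.

By Lemma 1(ii) and Proposition 1, these problems satisfy (A3) and have uniformly bounded $L$ and $R$. Such a family therefore excludes every exponent larger than $p$.

The construction uses two features of the direction $g_n$. A barely violated constraint contributes a full unit vector. In addition, the gradient of $q_j$ enters with a weight that is nearly inversely proportional to the radius of its ball. Together these features let us prescribe the functions $\ell_n$.

Fix $a>0$. Let $\mathcal V$ be a finite set of *vertices*, each with a color $\chi(v)\in\{1,\dots,m\}$ and a height $\phi_v>0$. Put $Y_v=\phi_ve_v$, where $\{e_v\}$ is the standard basis of $\mathbb R^{\mathcal V}$.

**Definition 3** A *cut* consists of two *current* vertices $v',v''$ of different colors, a point $x\in[Y_{v'},Y_{v''}]$ and an affine function $\ell$ on $\mathbb R^{\mathcal V}$. Put $f=\ell(x)$. The cut is *$(B,\delta)$-admissible* if $\|\nabla\ell\|\le B$, both current heights lie in $[f,Bf]$, and there are weights $\bar w_1,\dots,\bar w_m\in[a+\delta,\Lambda a-\delta]$ such that

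$$
\begin{aligned}
\ell(Y_v)&=\bar w_{\chi(v)}\phi_v&&\text{if $v$ is current},\\
\ell(Y_v)&\le(\bar w_{\chi(v)}-\delta)\phi_v-\delta f&&\text{otherwise},\\
\ell(0)&\le-\delta f .
\end{aligned}\tag{6}
$$

Realizing a prescribed trajectory by a maximum of simple functions is a standard device; see, for example, [8]. Here the prescribed data must also be divided among $m$ normalized residuals.

**Lemma 5** *Given $\Lambda,a,m,B$ and $\delta>0$, there are $\beta,\phi_*>0$ with the following property. Suppose that all heights are at most $\phi_*$, and that $(x_n,\ell_n)$, $1\le n\le N$, are $(B,\delta)$-admissible cuts with distinct points $x_n$. Then there are continuous $1$-strongly convex functions $q_1,\dots,q_m$ on $\mathbb R\times\mathbb R^{\mathcal V}$ such that:*

(i) *$q_j(0)<0$, and all relaxed balls have radii in $[\beta/(\Lambda a),\beta/a]$;*

(ii) *each $q_j$ is differentiable at each $(0,x_n)$;*

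(iii) *if $Q_j^n$ is the relaxed ball at $(0,x_n)$, then $(0,x_n)\notin Q_j^n$, and the function $x\mapsto\beta\sum_jd((0,x),Q_j^n)$ has the same value and gradient at $x_n$ as $\ell_n$.*

*Proof* Implied constants depend only on $\Lambda,a,m,B,\delta$, and not on $\beta\ge1$. We take $\phi_*$ small and $\beta$ large. Put $\varphi_j(x)=\sum_{\chi(v)=j}\langle x,e_v\rangle$.

Fix $n$ and put $f=\ell_n(x_n)\le\phi_*$. The numbers $u_j=\varphi_j(x_n)+\|x_n\|^2$ are positive and $O(f)$. For $w\in[a,\Lambda a]^m$, let $d_j=O(f)$ be the smaller root of

$$u_j-\frac\beta{w_j}d_j+\frac12d_j^2=0 . \tag{7}$$

With $|w|=\sum_jw_j$, define the affine function

$$\tilde\ell(x)=\ell_n(x)-|w|\big(2\langle x_n,x\rangle-\|x_n\|^2\big)-\frac12\sum_jw_jd_j^2 .$$

The point $x_n$ is orthogonal to $Y_v$ unless $v$ is current. Hence $\tilde\ell-\ell_n=O(f^2)$ at $0$ and at every $Y_v$.

Set $w_j=\bar w_j$ for the colors that are not current. Consider the continuous map that replaces $w_{\chi(v)}$ by $\tilde\ell(Y_v)/\phi_v$ for the two current vertices. For small $\phi_*$, it maps the square $|w_{\chi(v)}-\bar w_{\chi(v)}|\le\delta/2$ into itself. Choose a fixed point by Brouwer's theorem. Then (6) gives

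$$\tilde\ell(0)\le0,\qquad\tilde\ell(Y_v)\le w_{\chi(v)}\phi_v\quad\text{for all }v,$$

with equality at the current vertices.

Define affine functions $\pi_j$ by

$$\pi_j(0)=\frac{\tilde\ell(0)}{|w|},\qquad\pi_j(Y_v)=\frac{\min\{\tilde\ell(Y_v),0\}}{|w|}+\mathbf 1_{\{\chi(v)=j\}}\frac{\tilde\ell(Y_v)^+}{w_j}.$$

Then $\sum_jw_j\pi_j=\tilde\ell$. Also $\pi_j(Y_v)\le\varphi_j(Y_v)$, with equality at the current vertices. Since $\tilde\ell(0)\le0$,

$$|\pi_j(Y_v)-\pi_j(0)|\le a^{-1}|\tilde\ell(Y_v)-\tilde\ell(0)|.$$

Thus $\|\nabla\pi_j\|\le a^{-1}\|\nabla\tilde\ell\|=O(1)$. Moreover $\pi_j(0)=O(1)$. Now put

$$q_{jn}(s,x)=\alpha_{jn}s+\tfrac12s^2+\pi_j(x)+\|x\|^2-\tfrac12\|x-x_n\|^2 ,$$

where $\alpha_{jn}>0$ is chosen so that $\|\nabla q_{jn}(0,x_n)\|=\beta/w_j$. This is possible for large $\beta$, and $\alpha_{jn}=\beta/w_j+O(1)$.

Having done this for every $n$, define $q_j=\max_nq_{jn}$. Each piece has Hessian $I$ and is negative at the origin. For $k\ne n$,

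$$q_{jk}(0,x_n)<\varphi_j(x_n)+\|x_n\|^2=q_{jn}(0,x_n).$$

This proves (ii) and shows that $Q_j^n=\{q_{jn}\le0\}$.

By (7), the distance from $(0,x_n)$ to $Q_j^n$ is $d_j>0$. The corresponding unit residual is $(w_j/\beta)\nabla q_{jn}(0,x_n)$. Hence the value and gradient in (iii) are

$$\sum_jw_j\Big(u_j+\frac12d_j^2\Big)=\ell_n(x_n),\qquad\sum_jw_j(\nabla\pi_j+2x_n)=\nabla\ell_n .$$

Finally, every subgradient of $q_j$ is a convex combination of the gradients of the active pieces. Its relaxed ball is the zero sublevel set of the same convex combination of the pieces. The radius therefore differs by $O(1)$ from a convex combination of the $\alpha_{jn}$. All weights lie in $[a+\delta/2,\Lambda a-\delta/2]$, so (i) holds for large $\beta$. □

The iterates will follow a broken line and may zigzag across it. From one edge to the next, the length shrinks by a factor $r$ and the residual grows by a factor $G$.

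Let $r,G>1$ and let $K,\Gamma$ be positive semidefinite sequences. Choose vectors $V_i,E_i$, $i\in\mathbb Z$, with

$$\langle V_i,V_k\rangle=K(i-k),\qquad\langle E_i,E_k\rangle=\Gamma(i-k),\qquad\langle V_i,E_k\rangle=0 .$$

For $\xi\in[0,1]$ and $l\in\mathbb Z$, put $E_i(\xi)=(1-\xi)E_i+\xi GE_{i+1}$ and

$$\Sigma(l)=\sum_{k=1}^{-l}r^kK(k)\quad(l\le0),\qquad\Sigma(l)=-\sum_{k=0}^{l-1}r^{-k}K(k)\quad(l\ge1),$$

$$c^\pm(\xi,l)=1+\xi K(0)+\Sigma(l)-\|E_0(\xi)\|^2\pm G^l\langle E_0(\xi),E_l\rangle,\qquad w^\pm(\xi,l)=G^{-l}c^\pm(\xi,l).$$

**Definition 4** These data, together with $a$ and an integer $m_0\ge2$, form a *pattern* if the following hold for all $\xi\in[0,1]$.

(P1) $\sum_{k\ge0}(rG)^k|K(k)|<\infty$, $\ G^k|\Gamma(k)|\le\Gamma(0)$ for $k\ge0$, and $G\Gamma(0)<a<1<\Lambda a$.

(P2) $c_\infty(\xi):=\lim_{l\to-\infty}c^\pm(\xi,l)<0$.

(P3) $w^\pm(\xi,l)<\Lambda a$ for all $l$, and $w^+(\xi,l)>a$ for $l=0,1$.

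(P4) $w^+(\xi,l)<w^+(\xi,l')$ whenever $l'\in\{0,1\}$, $l\ne l'$ and $l\equiv l'\pmod{m_0}$.

By (P1), the limit in (P2) exists and is uniform in $\xi$. Likewise $w^\pm(\xi,l)\to0$ uniformly as $l\to+\infty$.

**Lemma 6** *Let a pattern be given, and put $p=\dfrac{\ln r}{2\ln(rG)}$. If $\Gamma=0$, there is an $(m_0,p)$-family. If $\Gamma\ne0$ and $\kappa_n\to\kappa>2G^2\Gamma(0)$, there is a $(2m_0,p)$-family.*

*Proof* We first fix a large number $\lambda$ and then take $N$ large. Implied constants depend on $\Lambda$, the pattern and the control parameters, but not on $\lambda$ or $N$. We shall arrange that $\|g_n\|\le\tau$, so we put $h_n=\kappa_n/\tau^2$.

If $\Gamma=0$, we use only the sign $+$, and set $\varsigma_n=+$ and $h=1$. Otherwise, set $h=\kappa/\tau^2$ and fix $n_*$ such that $\sigma_n\le\frac12$ and $h/h_n\le G$ for $n\ge n_*$. In this case let $\varsigma_n=+$ for $n\le n_*$, and $\varsigma_{n+1}=-\varsigma_n$ for $n\ge n_*$.

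For large $N$ and $n\ge N/2$ we have $\epsilon_n\le\sigma_n/\lambda$. If $\Gamma\ne0$, we also have $n>n_*$ and $|h_n-h|\le1/\lambda$.

*Step 1: the vertices.* Put

$$M=M_N,\qquad\phi_i=(\lambda/M)^{1/2}G^{i^+}\quad(i\ge-1),\qquad J_i=(\phi_ir^i)^{-2}\quad(i\ge0).$$

Let $I$ be the largest integer with $J_I\ge\lambda$. Then $I=O(\log N)$. Since $G=(rG)^{1-2p}$,

$$c_1M^{-p}\le\phi_I\le c_2M^{-p}, \tag{8}$$

where $c_1,c_2>0$ may depend on $\lambda$ but not on $N$. In particular, $\phi_{I+1}\to0$ as $N\to\infty$.

Fix $k_0\ge0$ such that

$$\max_\xi c_\infty(\xi)+\sum_{k>k_0}r^k|K(k)|<0 . \tag{9}$$

Let $W$ be a unit vector orthogonal to all $V_i$ and $E_i$. Put $D=6\lambda/((1-\theta)\tau^2)$ and

$$P_{-1}=(D+1)W,\qquad P_i=DW+\sum_{k=-k_0}^{i-1}r^{-k}V_k\quad(i\ge0).$$

The vertices are the pairs $v=(i,\varsigma)$ with $-1\le i\le I+1$. Such a vertex has height $\phi_i$ and color $(i\bmod m_0,\varsigma)$. Adjoin $\mathbb R^{\mathcal V}$ orthogonally and put

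$$X_v=P_i+\varsigma\sqrt{h/2}\;\phi_iE_{i^+}+\lambda^{-1}\phi_ie_v .$$

We call these three orthogonal components the *slow*, *zigzag* and *label* parts. Note that $\|X_v-DW\|=O(1)$ and $\|X_v\|=O(\lambda)$.

Let $H$ be the span of the $X_v$, and let $Ux$ be $\lambda$ times the label part of $x$. Then $UX_v=Y_v$, so $U:H\to\mathbb R^{\mathcal V}$ is bijective, and $\|U\|\le\lambda$. Put $Tx=(0,Ux)$.

*Step 2: the prescribed run.* Set $n_{I+1}=N+1$. For $i=I,\dots,0$, let $n_i$ be the largest index for which

$$J_i':=\sum_{n_i\le n<n_{i+1}}h_n\ge J_i .$$

Then $J_i'=J_i(1+O(1/\lambda))$. These blocks use $O(\sum_iJ_i)=O(M/\lambda)$ indices. For large $\lambda$, Lemma 2 shows that they are well defined, and that

$$n_0>N/2,\qquad M/2\le M_{n_0}\le M,\qquad\sigma_n\le2\phi_0^2/\lambda\quad(n\ge n_0). \tag{10}$$

Put $n_{-1}=1$. For $n_i\le n\le n_{i+1}$ define

$$y_n=(1-\xi_n)X_{(i,\varsigma_n)}+\xi_nX_{(i+1,\varsigma_n)},\qquad
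\xi_n=\begin{cases}M_n/M_{n_0},&i=-1,\\[2pt] (J_i')^{-1}\sum_{n_i\le k<n}h_k,&i\ge0.\end{cases}$$

Here $\xi_n$ refers to the block under consideration. At a common endpoint of two blocks, the two definitions of $y_n$ agree. The points $y_n$ are distinct.

Put $u=t_0=t_1=y_1$ and $\nu\equiv u$. For $n\ge2$, let $t_n$ be the point of $[t_{n-1},y_n]$ with

$$\|y_n-t_n\|=\min\Big\{\frac\theta{1+\theta}\|y_n-t_{n-1}\|,\ \epsilon_n\Big\}. \tag{11}$$

Then the relation in Step 1 of Algorithm 1 holds. For $n_i\le n<n_{i+1}$, define

$$f_n=\phi_i,\qquad g_n=\frac{\sigma_nu+(1-\sigma_n)y_n-t_{n+1}}{h_n\phi_i}\in H, \tag{12}$$

and define $\ell_n$ by (3). The current vertices are $(i,\varsigma_n)$ and $(i+1,\varsigma_n)$.

We shall show that $\|g_n\|\le\tau$ and that the cuts $(Uy_n,\ell_n\circ U^{-1})$ are admissible, with constants independent of $n$ and $N$. The current heights lie in $[f_n,Gf_n]$, and the gradient condition reads

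$$\sum_v\big(\langle g_n,X_v\rangle/\phi_v\big)^2=O(1). \tag{13}$$

*Step 3: the indices $n<n_0$.* Put $W'=P_{-1}-P_0$, so that $\|W'\|=O(1)$ and $\langle W',W\rangle=1$. The slow parts of $y_n$ and $t_n$ have the form $P_{-1}-\xi_nW'$ and $P_{-1}-\xi_n'W'$. Since $0<\xi_{n+1}-\xi_n\le1/M_{n_0}$, induction using (11) gives

$$0\le\xi_n-\xi_n'\le\theta/M_{n_0}\qquad(n\le n_0).$$

Also $\xi_{n+1}-(1-\sigma_n)\xi_n=1/M_{n_0}$. By (10) and (12), the slow part of $g_n$ is therefore

$$\alpha_n\lambda^{-1}\phi_0W',\qquad\text{where }(1-\theta)\tau^2/2\le\alpha_n=O(1).$$

The label part of $g_n$ has norm $O(1/\lambda)$.

The zigzag part vanishes if $\Gamma=0$ or $n<n_*$. In the remaining case, put $Z=\varsigma_n\sqrt{h/2}\,\phi_0E_0$. The zigzag part of $\sigma_nu+(1-\sigma_n)y_n$ lies in $[0,Z]$, because $\sigma_n\le\frac12$. That of $t_{n+1}$ lies in $[-Z,0]$, because $\theta/(1+\theta)<\frac12$. In every case, then, the zigzag part of $g_n$ is

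$$\vartheta_n\varsigma_n\sqrt{2/h}\,E_0,\qquad0\le\vartheta_n\le G.$$

Its contribution to $\ell_n(X_{(k,\varsigma)})$ is $\vartheta_n(\pm\phi_k\Gamma(k^+)-\phi_0\Gamma(0))$. This is nonpositive by (P1), and zero at the current vertices. Its contribution to $\ell_n(0)$ is also nonpositive. Since $\alpha_nD/\lambda\ge3$, we obtain

$$\ell_n(X_v)\le\phi_0+O(\phi_v/\lambda),\qquad\ell_n(0)\le-2\phi_0+O(\phi_0/\lambda),$$

and $\ell_n(X_v)=\phi_0(1+O(1/\lambda))$ at the current vertices.

The two current weights are thus $1+O(1/\lambda)$. Give the other colors a fixed weight in $(1,\Lambda a)$. Every noncurrent vertex with a current color has height at least $G\phi_0$. Hence (6) holds with a fixed $\delta>0$ when $\lambda$ is large.

For $v=(k,\varsigma)$, the slow and zigzag parts contribute $O(G^{-k^+})$ to $\langle g_n,X_v\rangle/\phi_v$. The label contributions have square sum $O(1)$. This proves (13).

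*Step 4: the indices $n_i\le n<n_{i+1}$ with $i\ge0$.* Write

$$g_n=\frac{y_n-y_{n+1}}{h_n\phi_i}+g_n^*,\qquad g_n^*=\frac{\sigma_n(u-y_n)+(y_{n+1}-t_{n+1})}{h_n\phi_i}.$$

We have $\|u-y_n\|=O(1)$ and $\langle u-y_n,W\rangle=1$. By (10) and (11),

$$\|g_n^*\|=O(\phi_0/\lambda),\qquad\langle g_n^*,W\rangle\ge-O(\phi_0/\lambda^2).$$

Therefore $g_n^*$ contributes $O(\phi_0/\lambda)$ to each $\ell_n(X_v)$. Its contribution to $\ell_n(0)$ is bounded above by $O(\phi_0/\lambda)$.

Since $\xi_{n+1}-\xi_n=h_n/J_i'=O(1/\lambda)$, the vector $g_n-g_n^*$ equals

$$-\big(1+O(\lambda^{-1})\big)\phi_ir^iV_i+\varsigma_n\sqrt{2/h}\,E_i(\xi_n)+O(\lambda^{-1})E_i+O(\lambda^{-1})E_{i+1}, \tag{14}$$

plus a label part of norm $O(1/\lambda)$. Taking inner products, we find for $k\ge0$ that

$$\ell_n(X_{(k,\varsigma)})=\phi_i\,c^{\varsigma\varsigma_n}(\xi_n,k-i)+O\big((\phi_i+\phi_k)/\lambda\big). \tag{15}$$

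Let $-\delta_0<0$ be the left side of (9). The same computation gives

$$\ell_n(0)\le-\delta_0\phi_i+O(\phi_i/\lambda),\qquad\ell_n(X_{(-1,\varsigma)})\le G\Gamma(0)\phi_0-\delta_0\phi_i+O(\phi_i/\lambda). \tag{16}$$

First disregard the error terms. Give the current colors the weights $w^+(\xi_n,0)$ and $w^+(\xi_n,1)$. Give the other colors a fixed weight strictly between $\sup_{\xi,l}w^\pm(\xi,l)$ and $\Lambda a$. Then (6) holds with a uniform $\delta>0$, for the following reasons.

- For large negative $k-i$, it follows from (P2).
- For large positive $k-i$, it follows from $w^\pm(\xi,k-i)\to0$.
- For the finitely many remaining values of $k-i$, it follows from (P3), (P4) and compactness of $[0,1]$.
- At the origin and at the vertices $(-1,\varsigma)$, it follows from (16) and $G\Gamma(0)<a$.

The error terms change the current weights by $O(1/\lambda)$. For large $\lambda$, condition (6) therefore still holds with $\delta/2$.

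It remains to check (13). The slow part of (14) is orthogonal to $P_{-1}$, and by (P1),

$$\sum_{k\ge0}\frac{|\langle\phi_ir^iV_i,P_k\rangle|}{\phi_k}\le\sum_{k\in\mathbb Z}G^{i-k}\sum_{j<k}r^{i-j}|K(i-j)|=\frac1{G-1}\sum_{l\in\mathbb Z}(rG)^l|K(l)|<\infty .$$

At the vertex $(k,\varsigma)$, the zigzag part of (14) contributes $O(|\Gamma(k^+-i)|+|\Gamma(k^+-i-1)|)$, and $g_n^*$ contributes $O(\phi_0/\phi_k)$. Both bounds are summable in $k$, uniformly in $i$. The label contributions again have square sum $O(1)$. This proves (13).

*Step 5: conclusion.* Since $\phi_ir^i\le\lambda^{-1/2}$ for $0\le i\le I$, Steps 3 and 4 give

$$\|g_n\|\le G\sqrt{2\Gamma(0)/h}+O(\lambda^{-1/2})<\tau$$

for large $\lambda$. Fix $\lambda$ large enough for all the requirements above. By (8), Lemma 5 applies when $N$ is large. For the resulting problem, Step 2 of Algorithm 1 returns exactly the data (12) at $y_n$. By induction, the algorithm follows the prescribed run. Finally,

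$$F(t_N)\ge F(y_N)-L\epsilon_N\ge\phi_I-L\epsilon_N\ge\tfrac12c_1M_N^{-p}$$

for large $N$, because $\epsilon_N=o(1/M_N)$. The other requirements of Definition 2 follow from Step 1 and Lemma 5. □

**Lemma 7** *Let $0\le\gamma<1$ and $\frac{1-\gamma}{2\Lambda}<p<\frac12$. For every sufficiently small $s>0$, there is a pattern with $r=e^{ps}$, $G=e^{(1/2-p)s}$ and $\Gamma(0)=\gamma$.*

*Proof* Choose $A_2$ with $\frac{1-\gamma}{2p}<A_2<\Lambda$. For $b_1>b_2>\frac12$, put

$$A=A_2\frac{b_2-p}{b_2},\qquad A_1=A\frac{b_1}{b_1-p}.$$

As $b_1\to\infty$ and $b_2\downarrow\frac12$, we have $A_1\to(1-2p)A_2$. We may therefore fix $b_1,b_2$ so that

$$c_*:=1-\gamma+A_1-A_2<0 .$$

Fix $a\in(\gamma,1)$ with $\Lambda a>\max\{1,A_2\}$, and define

$$K(k)=As\big(b_1e^{-b_1s|k|}-b_2e^{-b_2s|k|}\big),\qquad\Gamma(k)=\gamma e^{-b_1s|k|}.$$

The Fourier transform of $be^{-b|t|}$ is $2b^2/(b^2+\zeta^2)$, which is positive and nondecreasing in $b$. Hence both sequences are positive semidefinite. Since $rG=e^{s/2}$ and $b_2>\frac12$, condition (P1) holds for small $s$.

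All limits below are taken as $s\to0$ and are uniform in $\xi$. For $j=1,2$, put

$$A_j^s=\frac{Asb_j}{e^{(b_j-p)s}-1}\longrightarrow A_j .$$

We have $K(0)\to0$ and $\|E_0(\xi)\|^2\to\gamma$. Summing geometric series gives

$$c_\infty(\xi)=1+\xi K(0)-\|E_0(\xi)\|^2+A_1^s-A_2^s\longrightarrow c_*<0 ,$$

which proves (P2).

For $k\ge0$ we have $|\langle E_0(\xi),E_{-k}\rangle|\le\gamma e^{-b_1sk}$. Hence

$$
\begin{aligned}
w^\pm(\xi,-k)&\le G^kc_\infty(\xi)+A_2^se^{-(b_2-1/2)sk}-A_1^se^{-(b_1-1/2)sk}+\gamma e^{-b_1sk}\\
&\le c_\infty(\xi)+A_2^s+(\gamma-A_1^s)^+ .
\end{aligned}
$$

The last expression does not depend on $k$ and tends to $\max\{c_*+A_2,1\}<\Lambda a$.

For $l\ge1$, the partial sum $\sum_{k=0}^{l-1}K(k)$ is nonnegative, because both $b/(1-e^{-bs})$ and $1-e^{-bsl}$ increase with $b$. Summation by parts gives $\Sigma(l)\le0$. Thus

$$c^\pm(\xi,l)\le1+K(0)-\|E_0(\xi)\|^2+G^2\gamma\longrightarrow1<\Lambda a .$$

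Moreover $w^+(\xi,0)\to1$ and $w^+(\xi,1)\to1$. This proves (P3) for small $s$.

With $s$ fixed, there is $l_0\ge1$ such that $w^+(\xi,l)<a$ whenever $|l|\ge l_0$. Then (P4) holds with $m_0=l_0+1$. □

**Theorem 8** *Let $\Lambda>1$, and let the control parameters satisfy (A2).*

(a) *For every $p>\frac1{2\Lambda}$, there is an $(m,p)$-family for some $m$.*

(b) *If $\kappa_n\to\kappa\in(0,2)$, the same is true for every $p>\frac{2-\kappa}{4\Lambda}$.*

(c) *Call $p$ valid if, for all $m$ and all bounds on $L$ and $R$, the estimate $F(t_N)=O(M_N^{-p})$ holds uniformly over the runs of Algorithm 1 satisfying (A1) and (A3). If $\kappa_n\to\kappa\in(0,2)$, then*

$$\sup\{p:\ p\text{ is valid}\}=\frac{2-\kappa}{4\Lambda}.$$

*Proof* An $(m,p)$-family is also an $(m,p')$-family for $p'>p$, so we may assume $p<\frac12$.

For (a), apply Lemma 7 with $\gamma=0$, and then Lemma 6.

For (b), choose $\gamma\in(0,\kappa/2)$ with $(1-\gamma)/(2\Lambda)<p$. Apply Lemma 7 with $s$ so small that $2G^2\gamma<\kappa$, and then Lemma 6.

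For (c), part (b) excludes every $p>(2-\kappa)/(4\Lambda)$. Every smaller $p$ is valid by Theorem 4(a), applied with a number slightly larger than $\kappa$. □

Letting $\kappa\downarrow0$ in (c) shows that the threshold in (a) is sharp. Thus $1/(2\Lambda)$ is the supremum of the exponents obtainable by tuning the parameters within (A2).

## 4 Numerical example

In Theorem 8, the number of output sets depends on $\Lambda$, $p$ and $\kappa$. The following explicit pattern uses only two. All values are exact.

**Example 1** Let $\Lambda\ge4$, and take

$$r=7,\qquad G=\frac{2\Lambda}7,\qquad a=\frac8{5\Lambda},\qquad m_0=2,\qquad\Gamma=0 .$$

Let $K(0)=\frac12$, $K(\pm1)=-\frac14$ and $K(k)=0$ otherwise. This sequence is realized by $V_i=\frac12(\mathbf e_{i+1}-\mathbf e_i)$ with orthonormal $\mathbf e_i$. Since $\Gamma=0$, we have $c^+=c^-$. Table 1 lists the values.

**Table 1** The pattern with two output sets

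| $l$ | $l\le-1$ | $0$ | $1$ | $l\ge2$ |
|---|---|---|---|---|
| $c^\pm(\xi,l)$ | $\frac\xi2-\frac34$ | $1+\frac\xi2$ | $\frac{1+\xi}2$ | $\frac{1+\xi}2+\frac1{28}$ |

Conditions (P1) and (P2) are immediate. Moreover,

$$a<\frac7{4\Lambda}\le w^+(\xi,1)\le\frac1G<1\le w^+(\xi,0)\le\frac32<\Lambda a .$$

For $l\le-1$, the number $w^+(\xi,l)$ is negative. For $l\ge2$, the inequality $G\ge\frac87$ gives

$$w^+(\xi,l)\le\frac{15}{14G}\,w^+(\xi,1)<w^+(\xi,1).$$

Hence (P3) and (P4) hold. Since $rG=2\Lambda$, Lemma 6 yields the following result.

**Corollary 9** *For every $\Lambda\ge4$ and all control parameters satisfying (A2), there is a $(2,p)$-family with*

$$p=\frac{\ln7}{2\ln(2\Lambda)}<\frac1{\ln(2\Lambda)}.$$

*In particular, no positive exponent is valid for all $\Lambda$, even with one operator and two strongly convex output sets.*

For instance, take $\sigma_n=1/(n+1)$, $\kappa_n\to1$ and $\Lambda=7^4/2$. The problems of Corollary 9 have $F(t_N)\ge cN^{-1/8}$. On the same problems, exact projections give $F(t_N)=O(N^{-p})$ for every $p<\frac14$, by Remark 1.

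## 5 Conclusion

Replacing output sets by balls makes the projections explicit, but it can lower the order at which the last iterate becomes feasible. Under (A1)–(A3) with $\Lambda>1$, and with step factors converging to $\kappa\in(0,2)$, the worst-case exponent of Algorithm 1 on the time scale $M_N$ is exactly $(2-\kappa)/(4\Lambda)$. No parameters satisfying (A2) raise it above $1/(2\Lambda)$. The deterioration as $\Lambda\to\infty$ requires multiple output sets: it occurs for two, and it does not occur for one set with nonempty interior.

The lower bounds concern uniform guarantees and use a different problem for each $N$. They apply to the full class considered in [7], while the upper bounds are proved only with inactive fixed-point and domain constraints. The exact exponent for a prescribed number of output sets remains open. For two sets and $\Lambda\ge4$, it lies between $(2-\kappa)/(4\Lambda)$ and $\ln7/(2\ln(2\Lambda))$.
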